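# Proportional Allocation: A Short Convergence Proof by Entropy and Weak Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

The proportional allocation algorithm for bipartite $b$-matching gives each advertiser a score, splits every impression in proportion to these scores, and adjusts each score by a factor of $1+\epsilon$ according to the resulting load. Agrawal, Mirrokni and Zadimoghaddam proved that $O(\log(n/\delta)/\delta^2)$ rounds yield a $(1-\delta)$-approximate fractional matching, where $n$ is the number of advertisers. We give a shorter, self-contained proof for the same algorithm. It consists of one inequality per advertiser, one inequality per edge, and a summation. It also gives the sharper bound $O(\log\Delta/\delta^2)$, where $\Delta\le n$ is the largest degree of an impression. The same advertiser inequality yields their theorem on weighted matching with high entropy.

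## 1. Introduction

In bipartite $b$-matching, impressions are assigned to eligible advertisers of limited capacity. When impressions far outnumber advertisers, it is useful to describe an assignment by one number per advertiser. Agrawal et al. (2018) showed that the *proportional allocation* algorithm finds such a description of a nearly maximum fractional matching in logarithmically many rounds. This paper simplifies the proof of that theorem.

The original proof starts from an invariant: an advertiser's load is close to its capacity unless its score moved in the same direction in every round. It then groups advertisers into level sets by score. It bounds the optimum from above using a cut at one level, and bounds the output from below using two levels far enough apart that little mass leaks between them. Finally, it locates a band of levels with small total capacity by averaging, and charges that capacity to the output.

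We keep the invariant, which we reprove, and replace everything after it by two displayed inequalities, (3) and (4) below. Rescale the logarithm of the score of advertiser $a$ to a number $p_a\in[0,1]$. Give $a$ the value $1-p_a$, and give each impression the average of $p$ under its own assignment. A distribution on at most $\Delta$ points has entropy at most $\ln\Delta$, and this makes the values an approximate fractional vertex cover. By the invariant, the cover costs at most $(1+\epsilon)^2$ times the output. The proof needs no level sets, leakage estimate or choice of cut.

### 1.1. Related work

The closest work is that of Agrawal et al. (2018). Our Lemma 1 is their Lemmas 1 and 3, recast as a single inequality. Reading log-scores as dual variables is also their idea. They use it for the entropy-regularized algorithm, which has a different initialization and assignment rule, and our Section 4.3 streamlines that argument. The contribution here is a dual solution for the unregularized problem that certifies the basic algorithm directly.

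Łącki et al. (2025) use the original level sets to show that the algorithm gives a $(2+O(\epsilon))$-approximation in $O(\log(\alpha/\epsilon)/\epsilon)$ rounds on graphs of arboricity $\alpha$. Lavastida et al. (2021) study a simplified variant of the algorithm and extend proportional weights to flows. Hathcock & Ravi (2025) characterize when proportional weights give a perfect matching. We know of no earlier proof of the convergence theorem for the basic algorithm that avoids the level-set argument.

Our tools are standard. Summing an approximate best-response condition over an optimal matching is the usual analysis of auction algorithms (Bertsekas, 1988; Assadi et al., 2021). Bounding the gap between a softmax and a maximum by entropy is familiar from smoothing (Nesterov, 2005). Chen et al. (2025) obtain approximate covers from the duals of entropy-regularized matching. Cohen & Roghani (2026) express the accepted load as a minimum over a bounded price, much as in Lemma 1, and obtain $O(\log(2d)/\delta)$ rounds on graphs of maximum degree $d$ with a different, extragradient algorithm.

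### 1.2. Organization of the paper

Section 2 defines the problems and Section 3 recalls the algorithms. Section 4 states and proves the main theorem (Theorem 1) and its weighted counterpart (Theorem 2).

## 2. Problem Formulation

Let $G=(\mathbb A,\mathbb I,\mathbb E)$ be a bipartite graph on advertisers $\mathbb A$ and impressions $\mathbb I$, with isolated vertices removed. Write $N_a$ and $N_i$ for neighborhoods, $n=|\mathbb A|$, and $\Delta=\max_{i\in\mathbb I}|N_i|\le n$. Advertiser $a$ has capacity $C_a>0$.

**Maximum cardinality matching.** A *fractional matching* is a vector $y\ge0$ indexed by $\mathbb E$ with

$$\sum_{i\in N_a}y_{i,a}\le C_a\quad(a\in\mathbb A),\qquad \sum_{a\in N_i}y_{i,a}\le1\quad(i\in\mathbb I).\tag{1}$$

Let $\mathrm{OPT}$ be the maximum of $\sum_{(i,a)}y_{i,a}$ over fractional matchings.

**High entropy weighted matching.** Given weights $r_{i,a}>0$ and a parameter $\lambda>0$, let

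$$F(y)=\sum_{(i,a)\in\mathbb E}f_{i,a}(y_{i,a}),\qquad f_{i,a}(t)=r_{i,a}\,t+\lambda t\ln(1/t),\qquad f_{i,a}(0)=0.$$

Let $\mathrm{OPT}_\lambda$ be the maximum of $F$ over fractional matchings. Write $r_{\min}$ and $r_{\max}$ for the extreme weights, and $\bar N=\max_a|N_a|/C_a$. For this problem we assume $\bar N\ge1$, since otherwise no capacity constraint can bind.

## 3. Proportional allocation algorithm

Both algorithms are from Agrawal et al. (2018). Their parameters are $\epsilon\in(0,1)$ and a number of rounds $R\ge1$. Throughout, $q=1+\epsilon$.

**PropAlloc.** Scores $\beta_a>0$ determine an assignment and its loads:

$$Z_i=\sum_{b\in N_i}\beta_b,\qquad x_{i,a}=\frac{\beta_a}{Z_i},\qquad \mathrm{Alloc}_a=\sum_{i\in N_a}x_{i,a}.$$

1. Start with $\beta_a=1$ for all $a$.
2. In each of $R$ rounds, compute the loads and update all scores simultaneously. *Raise* $\beta_a$ to $q\beta_a$ if $\mathrm{Alloc}_a\le C_a/q$, *lower* it to $\beta_a/q$ if $\mathrm{Alloc}_a\ge qC_a$, and otherwise keep it.
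3. Compute $x$ from the final scores. Wherever $\mathrm{Alloc}_a>C_a$, scale down the entries at $a$ so that they sum to $C_a$. Output the result $\hat x$.

**Algorithm for high-entropy weighted matching.** PropAlloc$^+$ starts from $\beta_a=q^{-R}$ and uses the same updates, with the assignment

$$D_{i,a}=e^{r_{i,a}/\lambda-1},\qquad Z_i=\max\Big\{1,\sum_{b\in N_i}\beta_bD_{i,b}\Big\},\qquad x_{i,a}=\frac{\beta_aD_{i,a}}{Z_i}.$$

In Step 3 it removes the excess $\mathrm{Alloc}_a-C_a$, in any manner, from entries with $x_{i,a}\ge C_a/|N_a|$.

In both cases $\hat x$ is a fractional matching of size

$$\mathsf{MatchWeight}=\sum_{a\in\mathbb A}\min\{\mathrm{Alloc}_a,C_a\}.$$

## 4. Analysis

### 4.1. Main results

**Theorem 1.** *Let $\delta\in(0,1]$ and $0<\epsilon\le\delta/3$. For every positive integer $R\ge(\ln\Delta)/\epsilon^2$, PropAlloc satisfies $\mathsf{MatchWeight}\ge(1-\delta)\,\mathrm{OPT}$.*

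Since $\Delta\le n$, this contains Theorem 1 of Agrawal et al. (2018), including their choice $\epsilon=\delta/5$ and $R=\lceil\ln(n/\epsilon)/\epsilon^2\rceil$.

**Theorem 2.** *Let $\delta\in(0,1]$, $\lambda>0$ and $K=r_{\max}+\lambda\ln\bar N$. For every integer $R\ge4K^2/(\lambda\delta r_{\min})$, PropAlloc$^+$ with $\epsilon=e^{K/(2\lambda R)}-1$ satisfies $F(\hat x)\ge(1-\delta)\,\mathrm{OPT}_\lambda$.*

Agrawal et al. derive their Theorem 2 under the normalization $r_{\max}=1$. In those units, the bound above is their $O\big(\frac{r_{\max}}{r_{\min}}\frac{(1+\lambda\log\bar N)^2}{\lambda\delta}\big)$. We state it in a form that is unchanged when the weights and $\lambda$ are rescaled together.

### 4.2. A direct analysis of PropAlloc (Proof of Theorem 1)

From now on, $\beta$, $Z$, $x$ and $\mathrm{Alloc}$ denote the final values, before any excess is removed. Define $p_a\in[0,1]$ by

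$$\beta_a=\beta_{\min}\,e^{Lp_a},\qquad L=2R\ln q,$$

where $\beta_{\min}$ is $q^{-R}$ times the initial score. Thus $p_a=1$ if the score was raised in every round, and $p_a=0$ if it was lowered in every round.

**Lemma 1.** *In either algorithm, every advertiser $a$ satisfies*

$$(1-p_a)\,C_a+p_a\,\mathrm{Alloc}_a\le q^2\min\{\mathrm{Alloc}_a,C_a\}.\tag{2}$$

*Proof.* Let $A$ and $A'$ be the loads of $a$ before and after some round. Each $Z_i$ changes by a factor in $[1/q,q]$. So $A'/A$ lies in $[1,q^2]$, $[1/q,q]$ or $[1/q^2,1]$ according as the score of $a$ is raised, kept or lowered.

Suppose $A'<C_a/q^2$. Then $A<C_a$, so the score was not lowered. Hence $A<C_a/q$, so it was raised. Hence $A\le A'<C_a/q^2$. By backward induction, if $\mathrm{Alloc}_a<C_a/q^2$ then the score was raised in every round, and $p_a=1$. Symmetrically, if $\mathrm{Alloc}_a>q^2C_a$ then $p_a=0$.

In these two cases the left side of (2) equals the minimum. Otherwise both $C_a$ and $\mathrm{Alloc}_a$ are at most $q^2$ times the minimum, and so is any convex combination of them. ∎

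**Proof of Theorem 1.** Let $v_i=\sum_{b\in N_i}x_{i,b}\,p_b\ge0$. We have $\sum_{b\in N_i} x_{i,b}=1$ and $e^{L(p_a-p_b)}=x_{i,a}/x_{i,b}\le1/x_{i,b}$ for $a,b\in N_i$. So, by concavity of the logarithm, every edge $(i,a)$ satisfies

$$p_a-v_i=\sum_{b\in N_i}x_{i,b}\,(p_a-p_b)\le\frac1L\sum_{b\in N_i}x_{i,b}\ln\frac1{x_{i,b}}\le\frac{\ln\Delta}{L}\le\epsilon.\tag{3}$$

The last step uses $L=2R\ln(1+\epsilon)\ge\epsilon R$. Let $y$ be a maximum fractional matching. Applying (3), (1) and (2) in turn,

$$\begin{aligned}(1-\epsilon)\,\mathrm{OPT}&\le\sum_{(i,a)\in\mathbb E}y_{i,a}\,(1-p_a+v_i)\le\sum_a(1-p_a)\,C_a+\sum_iv_i\\&=\sum_a\big[(1-p_a)\,C_a+p_a\,\mathrm{Alloc}_a\big]\le q^2\,\mathsf{MatchWeight}.\end{aligned}\tag{4}$$

Finally, $(1-\epsilon)/q^2\ge(1-\epsilon)^3\ge1-\delta$. ∎

This completes the proof of the main theorem. As a by-product, the same argument improves the factor $2+O(\epsilon)$ of Łącki et al. (2025) to $1+O(\epsilon)$, still in $O_\epsilon(\log 2\alpha)$ rounds of the unmodified algorithm.

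**Corollary 1.** *If the capacities are integers and $G$ has arboricity $\alpha$, then Theorem 1 holds with $1+5\alpha$ in place of $\Delta$.*

*Proof.* Let $B=\{a:p_a<1\}$ and $d_i=|N_i\cap B|$. By the proof of Lemma 1, each $a\in B$ contributes at least $C_a/q^2\ge1/4$ to $\mathsf{MatchWeight}$, so $|B|\le4\,\mathrm{OPT}$.

In the first sum of (3), drop the terms with $b\notin B$, which are nonpositive. The remaining entropy terms belong to a distribution on $1+d_i$ points, so $p_a-v_i\le\ln(1+d_i)/L$.

By integrality of bipartite $b$-matching we may take $y$ integral. Let $S$ be its set of matched impressions, so $|S|=\mathrm{OPT}$. Then $\sum_{i\in S}d_i\le\alpha(|S|+|B|)\le5\alpha|S|$, and concavity gives $\sum_{i\in S}\ln(1+d_i)\le|S|\ln(1+5\alpha)\le\epsilon L\,\mathrm{OPT}$. So the first inequality of (4) still holds, and the rest is unchanged. ∎

### 4.3. The same inequality with weights: Proof of Theorem 2

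The choice of $\epsilon$ gives $L=K/\lambda$. Here $\beta_{\min}=e^{-L}$, so $\lambda\ln(1/\beta_a)=K(1-p_a)$, and

$$f'_{i,a}(x_{i,a})=r_{i,a}-\lambda-\lambda\ln x_{i,a}=K(1-p_a)+\lambda\ln Z_i.$$

Let $y$ be a fractional matching that maximizes $F$. For each $i$, either $\ln Z_i=0$, or $\ln Z_i>0$ and $\sum_ax_{i,a}=1\ge\sum_ay_{i,a}$. Concavity of $f_{i,a}$ and (1) therefore give

$$\mathrm{OPT}_\lambda-F(x)\le\sum_{(i,a)\in\mathbb E}f'_{i,a}(x_{i,a})\,(y_{i,a}-x_{i,a})\le K\sum_a(1-p_a)(C_a-\mathrm{Alloc}_a).\tag{5}$$

The ratio $f_{i,a}(t)/t$ is decreasing in $t$, and is at most $K$ for $t\ge1/\bar N$. Step 3 reduces only entries with $x_{i,a}\ge1/\bar N$, so $f_{i,a}(x_{i,a})-f_{i,a}(\hat x_{i,a})\le K(x_{i,a}-\hat x_{i,a})$ on every edge. Summing,

$$F(x)-F(\hat x)\le K\Big(\sum_a\mathrm{Alloc}_a-\mathsf{MatchWeight}\Big).\tag{6}$$

Add (5) and (6), and apply Lemma 1:

$$\begin{aligned}\mathrm{OPT}_\lambda-F(\hat x)&\le K\Big(\sum_a\big[(1-p_a)\,C_a+p_a\,\mathrm{Alloc}_a\big]-\mathsf{MatchWeight}\Big)\\&\le K(q^2-1)\,\mathsf{MatchWeight}.\end{aligned}$$

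Since $\ln q^2=K/(\lambda R)\le\delta r_{\min}/(4K)\le1/4$, we have $\epsilon<1$ and $q^2-1\le2\ln q^2\le\delta r_{\min}/(2K)$. All entries of $\hat x$ are at most $1$, so $r_{\min}\,\mathsf{MatchWeight}\le F(\hat x)$. Hence $\mathrm{OPT}_\lambda\le(1+\delta/2)\,F(\hat x)$, which proves the theorem. ∎

**Remark 1.** Step 3 follows the prose of Agrawal et al. (2018) in computing $x$ from the final scores. Their pseudocode leaves the last update unused. Both theorems hold for that version when it is run for $R+1$ rounds.

For PropAlloc the output is identical. For PropAlloc$^+$ the initial score becomes $q^{-R-1}$. Lemma 1 is unaffected, and the formula for $f'_{i,a}(x_{i,a})$ gains the term $\lambda\ln q$. This adds at most $\lambda\ln q\sum y_{i,a}$ to the right side of (5). By optimality of $y$, the derivative of $s\mapsto F(sy)$ at $s=1$ is nonnegative, which says that $\lambda\sum y_{i,a}\le\mathrm{OPT}_\lambda$. As $\ln q\le\delta/8$, the approximation factor is at least $(1-\delta/8)/(1+\delta/2)\ge1-\delta$.
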